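\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\sgn}{\operatorname{sgn}}
\begin{document}

\title{Global Stabilization of the Viscous Moore--Greitzer PDE\\
Using Only Pressure Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Controllers for compressor stall and surge that use a single pressure sensor have been designed for the three-state truncation of the Moore--Greitzer model. We treat the partial differential equation itself. The characteristic has a nondegenerate peak, its stalled branch is essentially arbitrary, and the throttle can open beyond the hysteresis range. If the viscosity is positive and the unstalled branch is concave, a first-order pressure feedback makes the peak globally asymptotically stable. It does so under any throttle rate limit and despite small measurement errors. In the spatially local form of the model, we show that no continuous, time-invariant, finite-dimensional feedback of pressure and mean flow achieves global asymptotic stability for arbitrarily small viscosities at once. Nevertheless, one adaptive controller, given only the exact peak and the throttle range, drives every solution to the peak for all positive viscosities and all Galerkin truncations, without concavity. It also does so in mean square for the inviscid equation, under a steepness condition if the equation is nonlocal.
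\end{abstract}

\section{Introduction and Problem Description}

An axial compressor delivers its largest pressure rise at the edge of its stable range. Beyond that edge lie rotating stall, in which a cell of reduced flow travels around the annulus, and surge, in which the flow through the whole machine oscillates. These regimes can coexist with the desired operating point, so the control problem is a global one. Moore and Greitzer \cite{MG} described them by a PDE for the flow, coupled to an ODE for the plenum pressure. Its one-harmonic truncation with a cubic characteristic is the three-state model MG3.

Earlier work on throttle control falls into three groups: 1) MG3 with flow measurements (e.g., \cite{LA,KFKP}); 2) MG3 with pressure measurements, including local bifurcation control \cite{CGMZ}, the regional observer-based design of Maggiore and Passino \cite{MP}, a semiglobal design \cite{CB}, and a small-gain design that treats stall as unmodeled dynamics \cite{AK}; and 3) the PDE with information on the flow field. In the last group, Banaszuk, Hauksson and Mezi\'c \cite{BHM} globally stabilize every equilibrium to the right of the peak, for general characteristics, by a backstepping law that feeds back the size of the stall cell. Birnir and Hauksson \cite{BH} consider a viscous PDE with a cubic characteristic. They open the throttle, wait until the state is close to an unstalled equilibrium, and then steer it back along the characteristic.

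The question behind \cite{MP} is whether one pressure sensor can replace the flow sensors. We know of no global answer for the PDE. In MG3, stall is a single number, and except at one value of the flow it can be computed from the input, the pressure and their derivatives. In the PDE, stall is a function. The pressure responds only to a spatial average, in which the contributions of different parts of the annulus may cancel. Moreover, this average involves the stalled branch of the characteristic, which is poorly known.

We do not reconstruct the state. Instead, we use an energy balance centered at the \emph{reverse flow} that produces the peak pressure, and deduce from it that stall cannot hide from the sensor. Under Assumptions A1 and A2 below, we obtain three results.
\begin{itemize}
\item With positive viscosity and a concave unstalled branch, a time-invariant pressure feedback of order one globally asymptotically stabilizes the peak, or any unstalled point in the throttle range. The throttle stays bounded and may move as slowly as desired (Theorem \ref{thm:gas}).
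\item For the local form of the PDE, every continuous, time-invariant, finite-dimensional feedback of pressure and mean flow that asymptotically stabilizes the peak against surge admits a stall wave once the viscosity is small enough (Theorem \ref{thm:no}).
\item If the controller state need not return to a prescribed value, then one first-order controller drives all plants with a given peak and throttle range to that peak (Theorem \ref{thm:ad}). Concavity is not needed, and MG3 is included. For the inviscid PDE the convergence is in mean square, and its nonlocal form requires the additional Assumption A4.
\end{itemize}
The recovery maneuver performed by both controllers is that of \cite{BH}. What is new is that the pressure alone can govern it. The monotone search variable in Theorem \ref{thm:ad} is a device from universal adaptive control \cite{Ma}.

Let $\varphi(t,\theta)$ be the axial flow at the angle $\theta\in\R/2\pi\mathbb Z$. Write $\av{\cdot}$ for the average over $\theta$, and let $\|v\|^2=\av{v^2}$ and $\Phi=\av\varphi$. In the normalization of \cite{MP}, the model is (see \cite{BHM,NARN})
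\begin{equation}\label{eq:sys}
\begin{split}
M\varphi_t&=\nu\varphi_{\theta\theta}-\lambda\varphi_\theta+\Psi_C(\varphi)-\Psi,\\
\beta^2\dot\Psi&=\Phi-\Phi_T,\qquad \Phi_T=\gamma\sgn(\Psi)\sqrt{|\Psi|}-1 .
\end{split}
\end{equation}
The plenum pressure rise $\Psi$ is the measured output, and the throttle opening $\gamma$ is the input. The inertia operator is defined by
\[
M1=1,\qquad Me^{ik\theta}=(\mu+m/|k|)e^{ik\theta}\quad(k\ne0).
\]
The parameters are $\beta,\mu>0$, $m\ge0$, $\lambda\in\R$, and the viscosity $\nu\geq0$. The original model \cite{MG} has $\nu=0$ and $m>0$. The \emph{local} form, used in \cite{BH}, has $m=0$.

In the Galerkin truncation of order $N$, $\varphi$ is a trigonometric polynomial of degree at most $N$, and $\Psi_C(\varphi)$ is replaced by its orthogonal projection. We write $N=\infty$ for the PDE, and call the model \emph{regular} if $\nu>0$ or $N<\infty$. The following two assumptions are in force throughout.

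\medskip\noindent\textbf{Assumption A1.} $\Psi_C\in C^2(\R)$, $L:=\sup\Psi_C'<\infty$, and $\limsup_{|s|\to\infty}\Psi_C(s)/s<0$. There are flows $\Phi_L\le-1<\Phi_p$ such that, with $\Psi_p=\Psi_C(\Phi_p)$,
\[
\Psi_C>\Psi_p\text{ on }(-\infty,\Phi_L),\quad
\Psi_C<\Psi_p\text{ on }(\Phi_L,\Phi_p),\quad
\Psi_C'<0\text{ on }(\Phi_p,\infty),\quad \Psi_C''(\Phi_p)<0 .
\]

\noindent\textbf{Assumption A2.} A flow $\bar r>\Phi_p$ is given such that $0<\Psi_C(\bar r)<\min_{s\le\Phi_p}\Psi_C(s)$.

\medskip
Thus $(\Phi_p,\Psi_p)$ is the peak, and the peak pressure is exceeded only in reverse flow. No symmetry, skewness or polynomial form is imposed on the stalled branch. The map $r\mapsto(1+r)/\sqrt{\Psi_C(r)}$ has positive derivative on $[\Phi_p,\bar r]$. Denote its image by $[\gamma_p,\bar\gamma]$ and its inverse by $r(\gamma)$, and put
\[
P(\gamma)=\Psi_C(r(\gamma)),\qquad \ell=\bar\gamma-\gamma_p .
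\]
Then $(\varphi,\Psi)=(r(\gamma),P(\gamma))$ is the unstalled equilibrium for the opening $\gamma$. Assumption A2 says that at the largest opening its pressure lies below the whole stalled branch.

Our objective is to bring every solution to $(\Phi_p,\Psi_p)$ while measuring only $\Psi$ and keeping $\gamma\in[\gamma_p,\bar\gamma]$. The state space is $H^1\times\R$. Local closed-loop solutions exist by standard semigroup arguments \cite{Pa}, combined with Schauder's theorem for the scalar equations, since the throttle law is not Lipschitz at $\Psi=0$. They can be continued as long as they remain bounded. All statements below concern every solution.

\section{Energy Estimates and Detectability of Stall}

In this section $\gamma(t)\in[\gamma_p,\bar\gamma]$ is any locally Lipschitz input, and differential inequalities hold almost everywhere. The letters $c,C$ denote positive constants that may change from line to line and do not depend on the input. Let
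\[
g=\varphi-\Phi,\qquad E_0=\tfrac12\av{gMg},\qquad E_1=\tfrac12\av{\varphi_\theta M\varphi_\theta}.
\]
On functions of zero mean, $\mu\le M\le\mu+m$. Testing \eqref{eq:sys} with $1$, $g$ and $-\varphi_{\theta\theta}$ gives
\begin{equation}\label{eq:E}
\dot\Phi=\av{\Psi_C(\varphi)}-\Psi,\quad
\dot E_0=-\nu\|\varphi_\theta\|^2+\av{g\Psi_C(\varphi)},\quad
\dot E_1=-\nu\|\varphi_{\theta\theta}\|^2+\av{\Psi_C'(\varphi)\varphi_\theta^2}.
\end{equation}
For $\nu=0$ the last identity is valid for $H^1$ solutions, because the linear group preserves $E_1$. Every test function used below belongs to the Galerkin space when $\varphi$ does, so the calculations hold for all $N\le\infty$.

For regular models we also have
\begin{equation}\label{eq:smooth}
\dot E_1\le-cE_1+C\|g\|^2 .
\end{equation}
Indeed, $(L+1)\|\varphi_\theta\|^2\le\nu\|\varphi_{\theta\theta}\|^2+C\|g\|^2$. This follows from $\|\varphi_\theta\|^2\le\|g\|\|\varphi_{\theta\theta}\|$ if $\nu>0$, and from $\|\varphi_\theta\|\le N\|g\|$ if $N<\infty$.

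\begin{lem}\label{lem:bd}
Every solution exists for all $t\ge0$, has $\|\varphi\|$ and $|\Psi|$ bounded, and satisfies $E_1(t)\le E_1(0)e^{2Lt/\mu}$. If the model is regular, there is a bounded set $\B\subset H^1\times\R$, forward invariant for every input, whose interior contains all the equilibria $(r(\gamma),P(\gamma))$. Every solution enters $\B$, in a time that is bounded on bounded sets of initial conditions.
\end{lem}

\begin{proof}
Let $W_0=\frac12\av{\varphi M\varphi}+\frac12\beta^2\Psi^2$. By A1,
\[
\dot W_0\le\av{\varphi\Psi_C(\varphi)}-\gamma|\Psi|^{3/2}+\Psi\le C-c\|\varphi\|^2-c|\Psi|^{3/2}.
\]
Hence $\dot W_0\le-1$ when $W_0$ is large. The bound on $E_1$ follows from \eqref{eq:E}, and it excludes blow-up. In the regular case, use \eqref{eq:smooth} and take $\B=\{W_0\le C_0,\ E_1\le C_1\}$, with first $C_0$ and then $C_1$ large.
\end{proof}

Next we measure the distance from the equilibrium that belongs to the current opening. With $r=r(\gamma(t))$, let
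\[
v=\varphi-r,\qquad e=\Psi-P(\gamma),\qquad h=\Phi_T-r,\qquad W=\tfrac12\av{vMv}+\tfrac12\beta^2e^2 .
\]
System \eqref{eq:sys} becomes
\begin{equation}\label{eq:err}
Mv_t=\nu v_{\theta\theta}-\lambda v_\theta+\Psi_C(r+v)-\Psi_C(r)-e-\dot r,\qquad
\beta^2\dot e=\av v-h-\beta^2P'(\gamma)\dot\gamma .
\end{equation}
Since $P(\gamma)\ge P(\bar\gamma)>0$, we have $eh\ge ce^2$ and $|h|\le C|e|$. Here and in the next two inequalities, the constants depend on the solution only through a bound on $|\Psi|$. Therefore
\begin{equation}\label{eq:W}
\dot W\le-\nu\|v_\theta\|^2+\av{v\,(\Psi_C(r+v)-\Psi_C(r))}-ce^2+C|\dot\gamma|\sqrt W .
\end{equation}

By A2 we can fix $\gamma_1\in(\gamma_p,\bar\gamma)$ with $P(\gamma_1)<\min_{s\le\Phi_p}\Psi_C(s)$. For $r\in[r(\gamma_1),\bar r]$ and $s\in\R$, the quotient $(\Psi_C(r)-\Psi_C(s))/(s-r)$ is continuous and positive, including at $s=r$. By A1 it stays away from zero as $|s|\to\infty$. Consequently
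\begin{equation}\label{eq:open}
v\,(\Psi_C(r+v)-\Psi_C(r))\le-cv^2\quad\text{and}\quad
\dot W\le-cW+C|\dot\gamma|\sqrt W\qquad\text{when }\gamma\ge\gamma_1 .
\end{equation}

\begin{lem}\label{lem:loc}
Let $\nu>0$. There are constants $a,b,\rho>0$ and a quadratic form $V$ in $(v,e)$, with $W/2\le V\le2W$, such that in $\B$
\[
\dot V\le-2aV+2b|\dot\gamma|\sqrt V\qquad\text{whenever }V\le4\rho^2\text{ or }\gamma\ge\gamma_1 .
\]
\end{lem}

\begin{proof}
The flow $\varphi$ is uniformly bounded in $\B$. Thus \eqref{eq:err} shows that $Y=\beta^2e\av v$ satisfies
\begin{equation}\label{eq:Y}
\dot Y\ge\av v^2-C(|e|+|\dot\gamma|)\sqrt W .
\end{equation}
Take $V=W-\eta Y$ with $\eta>0$ small. When $\gamma\ge\gamma_1$, the claim follows from \eqref{eq:open} and \eqref{eq:Y}.

For the other case, put $Q=\|v_\theta\|^2+\av v^2+e^2$, so that $W+\|v\|_\infty^2\le CQ$. As $\Psi_C'(r)\le0$, the second term on the right of \eqref{eq:W} is at most $C\av{|v|^3}\le CQ\sqrt W$. Young's inequality then gives
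\[
\dot V\le-\nu\|v_\theta\|^2-\eta\av v^2-\tfrac c2e^2+C(\eta^2+\sqrt W)Q+C|\dot\gamma|\sqrt W,
\]
with $c,C$ independent of $\eta\le1$. For small $\eta$, the first three terms sum to at most $-\eta Q$, and $C\eta^2\le\eta/4$. Finally, choose $\rho$ so that $V\le4\rho^2$ implies $C\sqrt W\le\eta/4$.
\end{proof}

We now come to the energy balance on which both designs rest. Define
\[
G(s)=(s-\Phi_L)(\Psi_p-\Psi_C(s)),\qquad
H=\tfrac12\av{(\varphi-\Phi_L)M(\varphi-\Phi_L)}+\tfrac12\beta^2(\Psi-\Psi_p)^2 .
\]
The two factors of $G$ change sign at the same point. Hence $G\ge0$ on all of $\R$, with zeros only at $\Phi_L$ and $\Phi_p$, and $G(s)\ge cs^2$ for large $|s|$. Testing \eqref{eq:sys} with $\varphi-\Phi_L$ and $\Psi-\Psi_p$ yields
\begin{equation}\label{eq:H}
\dot H=-\nu\|\varphi_\theta\|^2-\av{G(\varphi)}+(\Phi_T-\Phi_L)(\Psi_p-\Psi).
\end{equation}
The last term depends only on the input and the output. To use \eqref{eq:H} along the entire unstalled branch, we need one more assumption.

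\medskip\noindent\textbf{Assumption A3.} $\Psi_C$ is concave on $[\Phi_p,\infty)$.

\begin{lem}\label{lem:det}
Let $\nu>0$ and assume A3. There is a bounded function $U$ on $\B\times[\gamma_p,\bar\gamma]$ such that, after enlarging $b$,
\[
\dot U\le-V+b\,(|e|+|\dot\gamma|)\qquad\text{in }\B .
\]
\end{lem}

\begin{proof}
On $[\Phi_p,\infty)$ we have $G''=-2\Psi_C'-(s-\Phi_L)\Psi_C''\ge0$, and $G(\Phi_p)=G'(\Phi_p)=0$. The tangent to $G$ at $r\ge\Phi_p$ therefore lies below $G$ on $[\Phi_p,\infty)$. It has nonnegative slope and is nonpositive at $\Phi_p$, so it also lies below $G$ to the left of $\Phi_p$. Whatever the stalled branch may be, it follows that
\[
\av{G(\varphi)}\ge G(r)+G'(r)\av v .
\]
The last term of \eqref{eq:H} is $(r+h-\Phi_L)(\Psi_p-\Psi_C(r)-e)\le G(r)+C|e|$. The two terms $G(r)$ cancel, leaving
\[
\dot H\le-\nu\|v_\theta\|^2-G'(r)\av v+C|e| .
\]
The pressure equation in \eqref{eq:err} gives
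\[
\frac{d}{dt}\big(\beta^2G'(r)e\big)\le G'(r)\av v+C(|e|+|\dot\gamma|).
\]
Add these inequalities and use \eqref{eq:Y}. Since $e^2\le C|e|$ in $\B$,
\[
\frac d{dt}\big(H+\beta^2G'(r)e-Y\big)\le-\nu\|v_\theta\|^2-\av v^2+C(|e|+|\dot\gamma|)\le-cV+C(|e|+|\dot\gamma|).
\]
Dividing by $c$ proves the lemma.
\end{proof}

Since $U$ is bounded, a persistent departure from unstalled flow under a slowly moving throttle must produce a persistent pressure error. This applies equally to stall waves, surge cycles and irregular regimes.

\section{Output Feedback Design}

Let $y=\Psi+n(t)$ be the sensor reading, where $n$ is a continuous noise signal. Let $\hat P$ be a continuous approximation of $P$. Such a curve can be recorded with the same sensor during unstalled operation. Write $\sat_I$ for the projection of $\R$ onto an interval $I$. Given a desired opening $\gamma^*$, we use the controller
\begin{equation}\label{eq:ctrl}
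\dot\xi=\varepsilon\big[\gamma^*-\xi+K(\bar\gamma-\gamma)\alpha\big],\qquad
\gamma=\sat_{[\gamma_p,\bar\gamma]}(\xi),\qquad
\alpha=\sat_{[0,1]}\Big(\frac{|y-\hat P(\gamma)|}{\delta}-2\Big).
\end{equation}
Its only state is $\xi\in\R$, and it satisfies $|\dot\gamma|\le\omega:=\varepsilon(K+1)\ell$.

\begin{thm}\label{thm:gas}
Assume A1--A3, and let $\nu>0$ and $N\le\infty$. There are $\delta,K,\varepsilon^*>0$ with the following property. If $0<\varepsilon\le\varepsilon^*$, $\gamma^*\in[\gamma_p,\bar\gamma]$, and
\[
\sup|n|+\sup|\hat P-P|\le\delta,
\]
then $(\varphi,\Psi,\xi)=(r(\gamma^*),P(\gamma^*),\gamma^*)$ is a globally asymptotically stable and locally exponentially stable equilibrium of \eqref{eq:sys}, \eqref{eq:ctrl} in $H^1\times\R^2$. The choice $\gamma^*=\gamma_p$ stabilizes the peak.
\end{thm}

\begin{proof}
Let $\bar e$ and $\Omega$ be positive upper bounds for $|e|$ and for $\sup U-\inf U$ on $\B\times[\gamma_p,\bar\gamma]$. Set
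\[
\delta=\frac{\rho^2}{16b},\qquad d=\frac{\bar\gamma-\gamma_1}2,\qquad
K_0=\frac{2(\ell+1)}{\rho^2},\qquad K=\frac{K_0b\bar e}{d},\qquad
\rho_0=\min\Big\{\rho,\frac{\beta\delta}2\Big\}.
\]
Choose $\varepsilon^*$ so that $\varepsilon\le\varepsilon^*$ implies
\[
\varepsilon K_0\Omega\le d,\qquad b\omega\le\rho^2/4,\qquad b\omega\le a\rho_0/2 .
\]
Wherever Lemma \ref{lem:loc} applies and $V>0$, we then have
\begin{equation}\label{eq:sqrtV}
\frac d{dt}\sqrt V\le-a\sqrt V+b|\dot\gamma|\le-a\Big(\sqrt V-\frac{\rho_0}2\Big).
\end{equation}
The signal $y-\hat P(\gamma)$ differs from $e$ by at most $\delta$. Thus $\alpha=0$ when $|e|\le\delta$, and $\alpha=1$ when $|e|\ge4\delta$. In particular, $|e|\le4\delta+\bar e\alpha$ in $\B$. The distance from $\xi$ to $[\gamma_p,\bar\gamma]$ never increases, and by Lemma \ref{lem:bd} we may assume that the plant state is in $\B$.

We first show that $V>\rho^2$ can hold only for a bounded time. On an interval where it holds, Lemma \ref{lem:det} gives
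\[
\dot U\le-\rho^2+4b\delta+b\bar e\alpha+b\omega\le-\rho^2/2+b\bar e\alpha .
\]
If also $\xi\le\bar\gamma-d$, then $\bar\gamma-\gamma\ge d$, and
\[
\dot\xi\ge\varepsilon(-\ell+K_0b\bar e\alpha)\ge\varepsilon(1+K_0\dot U).
\]
On every subinterval $[s,t]$ on which $\xi\le\bar\gamma-d$, it follows that
\[
\xi(t)\ge\xi(s)+\varepsilon(t-s)-d .
\]
Hence, as long as $V>\rho^2$, the state $\xi$ attains a value of at least $\bar\gamma-d$ in bounded time, and afterwards cannot fall below $\bar\gamma-2d=\gamma_1$. From then on \eqref{eq:sqrtV} applies, and $\sqrt V$ decreases at a rate of at least $a\rho/2$. So $V$ reaches the level $\rho^2$, in a time that is bounded on bounded sets of initial conditions.

Inequality \eqref{eq:sqrtV} holds for every opening when $\sqrt V\le2\rho$. Therefore the solution next enters $\{\sqrt V\le\rho_0\}$ in bounded time and stays there. In this set $|e|\le2\sqrt V/\beta\le\delta$, so that $\alpha=0$ and
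\[
\dot\xi=-\varepsilon(\xi-\gamma^*),\qquad|\dot\gamma|\le\varepsilon|\xi-\gamma^*| .
\]
These relations, the first inequality in \eqref{eq:sqrtV}, and \eqref{eq:smooth} with $\|g\|^2\le CV$ form a stable cascade. They show that $S=|\xi-\gamma^*|+\sqrt V+\sqrt{E_1}$ satisfies $S(t)\le Ce^{-c(t-s)}S(s)$ in this set. The quantity $S$ is equivalent to the distance from the equilibrium in $H^1\times\R^2$, and the set contains a neighborhood of the equilibrium. Both assertions follow.
\end{proof}

\begin{rem}
The controller contains no model of the dynamics or of the stalled branch. These affect only the admissible sizes of $\delta$, $K$ and $\varepsilon$. None of the constants in the proof depends on $\lambda$ or $N$, so the same gains work for the PDE and all its truncations. Any positive rate limit is met by reducing $\varepsilon$.
\end{rem}

\begin{rem}
After a large disturbance, the compressor may pass through stall or surge before it recovers, and a slow throttle makes this transient long. The theorem excludes any lasting regime other than the desired one, including repeated opening and closing of the throttle.
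\end{rem}

\section{A Limitation of Time-Invariant Feedback}

The gains in Theorem \ref{thm:gas} depend on $\nu$. We now show that in general this cannot be avoided, even if the mean flow is measured too. Consider any controller
\begin{equation}\label{eq:any}
\dot\zeta=F(\Phi,\Psi,\zeta),\qquad\Phi_T=u(\Phi,\Psi,\zeta),\qquad\zeta\in\R^k,\quad k\ge0,
\end{equation}
with $F$ and $u$ continuous. For flows independent of $\theta$, the closed loop is the surge model
\begin{equation}\label{eq:surge}
\dot\Phi=\Psi_C(\Phi)-\Psi,\qquad\beta^2\dot\Psi=\Phi-u,\qquad\dot\zeta=F .
\end{equation}

\begin{thm}\label{thm:no}
Assume A1, and let $N=\infty$ and $m\lambda=0$. Suppose that $q^*=(\Phi_p,\Psi_p,\zeta^*)$ is a locally asymptotically stable equilibrium of \eqref{eq:surge}. For every $\eta>0$ there is $\nu_0>0$ such that, for all $\nu\in(0,\nu_0)$, the PDE controlled by \eqref{eq:any} has a stall wave $\varphi=\varphi_0(\theta-\lambda t/\mu)$, with $\varphi_0$ nonconstant, $\Psi$ and $\zeta$ constant, and
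\[
\|\varphi_0-\Phi_p\|_\infty+|\Psi-\Psi_p|+|\zeta-\zeta^*|<\eta .
\]
In particular, the peak is not globally attractive for these viscosities.
\end{thm}

\begin{proof}
We work near the peak, where $\Psi_C''<0$, and put $D(p,\Psi)=\Psi_C(p)-\Psi$. As in \cite{BH}, stall waves come from periodic solutions of the conservative equation
\begin{equation}\label{eq:osc}
w''+\Psi_C(w)=\Psi .
\end{equation}
For $\Psi$ slightly below $\Psi_p$, it has a center $p_-(\Psi)<\Phi_p$ and a saddle $p_+(\Psi)>\Phi_p$. A homoclinic loop of the saddle surrounds the center, and it shrinks to the point $\Phi_p$ as $\Psi\uparrow\Psi_p$.

The inequality $D(p,\Psi)>0$ means that $p_-<p<p_+$. In that case the solution with $w(0)=p$ and $w'(0)=0$ is nonconstant and periodic. Let $X(p,\Psi)$ be its mean, let $T$ be its least period, and put $\Lambda(p,\Psi)=(2\pi/T)^2$. Then $\varphi_0(\theta)=w(\theta/\sqrt\Lambda)$ is $2\pi$-periodic, has mean $X$, and satisfies
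\begin{equation}\label{eq:wave}
\Lambda\varphi_0''+\Psi_C(\varphi_0)=\Psi .
\end{equation}
Where $D\le0$, define $X=p$ and $\Lambda=\max\{\Psi_C'(p),0\}$.

Both functions are continuous near the peak. It suffices to check this on $\{D=0\}$. At a center, the limit of small oscillations gives $X\to p_-$ and $\Lambda\to\Psi_C'(p_-)$. At a saddle, the period tends to infinity, while the time per period spent outside any fixed neighborhood of the saddle stays bounded. Thus $X\to p_+$ and $\Lambda\to0$. At the peak, the orbits shrink to a point, so $X\to\Phi_p$. Moreover, \eqref{eq:wave} gives $\Lambda\|\varphi_0''\|^2=\av{\Psi_C'(\varphi_0)\varphi_0'^2}$, and Wirtinger's inequality yields $\Lambda\le\|\Psi_C'(\varphi_0)\|_\infty\to0$.

Write the vector field of \eqref{eq:surge} as $(D,A)$, in the variables $(p,\Psi,\zeta)$. An asymptotically stable equilibrium of a continuous vector field is an isolated zero of index $\pm1$ (see \cite[Theorem 52.1]{KZ} and \cite[Section 11.1]{Co}). Hence $(D,A)$ has nonzero Brouwer degree on a small closed ball $B$ centered at $q^*$, in which $q^*$ is its only zero. Define
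\[
\tilde A(p,\Psi,\zeta)=A(X(p,\Psi),\Psi,\zeta).
\]
Since $\tilde A=A$ wherever $D=0$, the linear homotopy from $(D,A)$ to $(D,\tilde A)$ has no zero on $\partial B$. So $(D,\tilde A)$ also has nonzero degree.

The function $D$ does not vanish on the compact set $\Sigma=\partial B\cap\{\tilde A=0\}$. Thus $\Sigma\cap\{D>0\}$ is compact, and there is $\nu_0>0$ with $\Lambda\ge\nu_0$ on it. For $0<\nu<\nu_0$, let
\[
D_\nu=\min\{D,\Lambda-\nu\}.
\]
This function has the same strict sign as $D$ on $\Sigma$. A second linear homotopy shows that $(D_\nu,\tilde A)$ has nonzero degree, and hence a zero $q\in B$.

If $D(q)=0$, then $A(q)=0$, so $q=q^*$. This is impossible, because $D_\nu(q^*)=-\nu$. Therefore $D(q)>0$ and $\Lambda(q)=\nu$. Since $m\lambda=0$, the corresponding function $\varphi=\varphi_0(\theta-\lambda t/\mu)$ satisfies $M\varphi_t=-\lambda\varphi_\theta$, and by \eqref{eq:wave} it solves the PDE. The condition $\tilde A(q)=0$ says that $\Psi$ and $\zeta$ are stationary. Taking $B$ small enough gives the stated bound.
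\end{proof}

\begin{rem}
System \eqref{eq:surge}, with the cubic characteristic, is the restriction of the controlled MG3 model to its invariant set of zero stall amplitude. Theorem \ref{thm:no} therefore applies to every controller of the form \eqref{eq:any} that asymptotically stabilizes the peak of MG3. We do not know whether the conclusion holds when $m\lambda\neq0$.
\end{rem}

\section{Adaptive Output Feedback Design}

The index argument does not apply if the controller state may come to rest anywhere in an interval. We use this freedom to remove the dependence on $\nu$, on the other parameters, and on the shape of both branches of the characteristic. For any $\varepsilon>0$, consider
\begin{equation}\label{eq:ad}
\begin{split}
\gamma&=\gamma_p+\ell\,\sat_{[0,1]}\big(\tfrac12-\cos z\big),\\
\dot z&=\frac{\varepsilon\min\{1,(\Psi-\Psi_p)^2\}}{(1+|z|)\,(1+t\,\chi(z))},\qquad
\chi(z)=\max\{0,-\tfrac12-\cos z\}.
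\end{split}
\end{equation}
The only plant data in \eqref{eq:ad} are $\Psi_p$, $\gamma_p$ and $\bar\gamma$, and $|\dot\gamma|\le\varepsilon\ell$. While a pressure error persists, the throttle sweeps its range more and more slowly. The factor $1+t\chi$ prolongs its stay in the fully open position.

The following steepness condition is needed only for the inviscid nonlocal PDE.

\medskip\noindent\textbf{Assumption A4.} There is $\kappa>(1+m/\mu)L$ such that $(s-r)(\Psi_C(s)-\Psi_C(r))\le-\kappa(s-r)^2$ for all $s\in\R$ and all $r$ in a neighborhood of $\bar r$.

\begin{thm}\label{thm:ad}
Assume A1 and A2, and let $\nu\ge0$ and $N\le\infty$. In the case $\nu=0$, $N=\infty$, $m>0$, assume also A4. Then, along every solution of \eqref{eq:sys}, \eqref{eq:ad} starting in $H^1\times\R^2$, $z$ has a finite limit and
\[
\|\varphi-\Phi_p\|\to0,\qquad\Psi\to\Psi_p,\qquad\gamma\to\gamma_p .
\]
If the model is regular, $\varphi$ converges in $H^1$, and the conclusions also hold for the time-invariant controller obtained by setting $\chi\equiv0$. If $\nu>0$, the equilibrium $(\varphi,\Psi,z)=(\Phi_p,\Psi_p,0)$ is Lyapunov stable in $H^1\times\R^2$.
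\end{thm}

\begin{proof}
Fix a solution. It is global by Lemma \ref{lem:bd}, and $z$ is nondecreasing. Constants may now depend on this solution, but not on the index $j$ below. In Steps 1 and 2 we suppose that $z\to\infty$ and derive a contradiction.

\emph{Step 1: late sweeps clear the stall.} For large $j$, let $s_j$ and $t_j$ be the first times at which $z$ equals $(2j+1)\pi-\pi/3$ and $(2j+1)\pi+\pi/3$, respectively. On $[s_j,t_j]$ we have $\gamma=\bar\gamma$ and $\dot z\le C/j$. Hence $s_j\to\infty$ and $t_j-s_j\to\infty$. By \eqref{eq:open} and Lemma \ref{lem:bd},
\begin{equation}\label{eq:Wj}
W(t)\le Ce^{-c(t-s_j)}\qquad\text{on }[s_j,t_j].
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
W(t_j)+E_1(t_j)\to0 .
\end{equation}
For a regular model, $E_1$ is bounded, and the claim follows from \eqref{eq:Wj} and \eqref{eq:smooth}. This does not use $\chi$.

Now let $\nu=0$ and $N=\infty$. Integrating $(1+|z|)\chi(z)\dot z\le\varepsilon/t$ over $[s_j,t_j]$ gives $\log(t_j/s_j)\ge cj$, so $t_j/s_j\to\infty$. We show that
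\begin{equation}\label{eq:sup}
\|v(t)\|_\infty\le Ce^{Cs_j-ct}\qquad\text{on }[s_j,t_j].
\end{equation}

Suppose first that $m>0$. By \eqref{eq:Wj}, $\Phi$ is in the neighborhood given by A4 once $t-s_j$ exceeds a fixed constant. From then until $t_j$,
\[
\dot E_0=\av{g(\Psi_C(\varphi)-\Psi_C(\Phi))}\le-\frac{2\kappa}{\mu+m}E_0 .
\]
Agmon's inequality and Lemma \ref{lem:bd} give
\[
\|g\|_\infty^2\le C\|g\|\|g_\theta\|\le C\exp\Big(-\frac{\kappa(t-s_j)}{\mu+m}+\frac{Lt}\mu\Big).
\]
Since $\kappa/(\mu+m)>L/\mu$, this and \eqref{eq:Wj} prove \eqref{eq:sup}.

Suppose next that $m=0$. Then $w=Mv=\mu v+(1-\mu)\av v$ satisfies $\dot w=\Psi_C(\bar r+v)-\Psi_C(\bar r)-e$ along the lines $\dot\theta=\lambda/\mu$. Also $|w-\mu v|+|e|\le C\sqrt W$. By the first inequality in \eqref{eq:open}, $\frac d{dt}|w|\le-c|w|$ whenever $|w|$ exceeds a sufficiently large multiple of $\sqrt W$. With \eqref{eq:Wj}, this gives
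\[
\|v(t)\|_\infty\le C(1+\|v(s_j)\|_\infty)e^{-c(t-s_j)},
\]
and Lemma \ref{lem:bd} again yields \eqref{eq:sup}.

By \eqref{eq:sup}, there is a constant $q>1$ such that $\varphi\to\bar r$ uniformly on $[qs_j,t_j]$ as $j\to\infty$. For large $j$, then, $\Psi_C'(\varphi)\le-c$ on this interval. From \eqref{eq:E},
\[
E_1(t_j)\le E_1(0)\exp\big(2Lqs_j/\mu-c(t_j-qs_j)\big)\to0,
\]
which proves \eqref{eq:claim}.

\emph{Step 2: an unstalled compressor never completes the sweep.} Put $x=\gamma-\gamma_p$ and $Z=\sqrt{W+E_1}$. We have $x(t_j)=\ell$. Since $z\to\infty$, there is a first time $t_j'>t_j$ at which $x=0$. We work on $[t_j,t_j')$.

By A1, $\Psi_C'(s)\le-c(s-\Phi_p)$ on $[\Phi_p,2\bar r-\Phi_p]$. Moreover, $r-\Phi_p\ge cx$ and $\|v\|_\infty\le CZ$. So there is $\eta>0$ such that $Z\le2\eta x$ implies $\|v\|_\infty\le(r-\Phi_p)/2$. In that region, $\Psi_C'\le-cx$ between $r$ and every value of $\varphi$, and \eqref{eq:E} and \eqref{eq:W} give
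\[
\frac d{dt}Z^2\le-cxZ^2+C|\dot x|Z .
\]
In the same region, $|\Psi-\Psi_p|\le|e|+|P(\gamma)-\Psi_p|\le Cx$, so $|\dot x|\le Cx^2/j$ by \eqref{eq:ad}. For large $j$ it follows that
\[
\frac d{dt}(Z-\eta x)\le-c\eta x^2+Cx^2/j\le0\qquad\text{whenever }\eta x\le Z\le2\eta x .
\]
By \eqref{eq:claim}, we can choose such a $j$ with $Z(t_j)\le\eta\ell$. Then $Z\le\eta x$, and hence $\dot x\ge-Cx^2$, throughout $[t_j,t_j')$. But this prevents $x$ from vanishing at $t_j'$. The contradiction shows that $z$ converges. Let $\gamma_\infty\geq\gamma_p$ be the limit of $\gamma$.

\emph{Step 3: the pressure and the mean flow converge.} Since $z$ is monotone and convergent, either $\chi(z(t))>0$ for all large $t$, or $\chi(z(t))=0$ for all large $t$. In the first case $\gamma=\bar\gamma$ eventually, and \eqref{eq:open} gives $\Psi\to P(\bar\gamma)<\Psi_p$. Then $\dot z\ge c/(1+t)$ for large $t$, which is impossible. So the second case holds, and $\min\{1,(\Psi-\Psi_p)^2\}$ is integrable. As $\dot\Psi$ is bounded, Barbalat's lemma gives
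\[
\Psi\to\Psi_p,\qquad\Phi_T\to\Phi_\infty:=\gamma_\infty\sqrt{\Psi_p}-1\ge\Phi_p .
\]

Since $H$ is bounded, \eqref{eq:H} gives $\int_t^{t+1}\av{G(\varphi)}\le C$. For every $\eta>0$ we have $|\Psi_C|\le C_\eta+\eta G$. Hence, by \eqref{eq:E},
\[
|\Phi(t+\tau)-\Phi(t)|\le(C_\eta+C)\tau+C\eta\qquad(0\le\tau\le1),
\]
and $\Phi$ is uniformly continuous. The pressure equation shows that $\int_t^{t+\tau}(\Phi-\Phi_\infty)\to0$ for every $\tau>0$. Therefore $\Phi\to\Phi_\infty$.

\emph{Step 4: the stall vanishes.} For every $\eta>0$ there is $C_\eta>0$ such that
\[
(s-\Phi_p)(s-\Phi_L)\le\eta+C_\eta G(s)\qquad(s\in\R).
\]
Indeed, the left side vanishes at both zeros of $G$, and $G$ grows at least quadratically. Averaging with $s=\varphi$ gives
\[
\|g\|^2+(\Phi-\Phi_p)(\Phi-\Phi_L)\le\eta+C_\eta\av{G(\varphi)} .
\]
Let $\Delta=(\Phi_\infty-\Phi_p)(\Phi_\infty-\Phi_L)\ge0$ and $J=H-\frac12(\Phi_\infty-\Phi_L)^2$. By Step 3, $J=E_0+o(1)$, and the last term of \eqref{eq:H} tends to zero. Thus
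\[
\dot J\le-\frac1{C_\eta}\Big(\frac{2J}{\mu+m}+\Delta-\eta\Big)+o(1),
\qquad\text{so that}\qquad
\limsup_{t\to\infty}\frac{2E_0}{\mu+m}\le\eta-\Delta .
\]
Since $\eta$ is arbitrary, $\Delta=0$ and $E_0\to0$. Hence $\Phi_\infty=\Phi_p$, $\gamma_\infty=\gamma_p$, and $\|\varphi-\Phi_p\|\to0$. For regular models, \eqref{eq:smooth} gives $E_1\to0$.

\emph{Step 5: stability.} Let $\nu>0$, and start near $(\Phi_p,\Psi_p,0)$. The constants are now uniform, since the plant state is in $\B$. As long as $|z|<\pi/3$, we have $\gamma=\gamma_p$, and Lemma \ref{lem:loc} gives $V(t)\le V(0)e^{-2at}$. Consequently
\[
0\le z(t)-z(0)\le\varepsilon\int_0^te^2\le CV(0).
\]
For small initial deviations, $|z|<\pi/3$ therefore holds for all time. These bounds and \eqref{eq:smooth} prove stability.
\end{proof}

\begin{rem}
The two designs are complementary. Controller \eqref{eq:ctrl} needs an approximation of the unstalled branch and tolerates noise. Controller \eqref{eq:ad} needs neither branch, but Theorem \ref{thm:ad} assumes that the peak data and the measurement are exact. For $\nu=0$ it asserts convergence only, not Lyapunov stability.
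\end{rem}

\section{Application to the Cubic Characteristic}

For $\Psi_C(s)=\Psi_{C_0}+1+\frac32s-\frac12s^3$, with $\Psi_{C_0}>0$, we have
\[
\Phi_p=1,\qquad\Psi_p=\Psi_{C_0}+2,\qquad\Phi_L=-2,\qquad L=\tfrac32,\qquad G(s)=\tfrac12(s-1)^2(s+2)^2 .
\]
Assumptions A1 and A3 hold. The minimum of the stalled branch is $\Psi_C(-1)=\Psi_C(2)=\Psi_{C_0}$. Hence $\gamma_p=2/\sqrt{\Psi_{C_0}+2}$, and A2 amounts to $\bar\gamma>3/\sqrt{\Psi_{C_0}}$. For the value $\Psi_{C_0}=1.67$ used in \cite{NARN}, a throttle ranging from $\gamma_p\approx1.04$ to $\bar\gamma=2.4$ suffices. Theorems \ref{thm:gas} and \ref{thm:ad} then apply to the viscous PDE for all values of $\beta,\mu,m,\lambda$. They continue to apply after any reshaping of the stalled branch that preserves A1 and A2.

Now take $N=1$ and $\nu=0$, and write $\varphi=\Phi+2\sqrt R\cos(\theta-\theta_0)$. The flow equation becomes
\[
\dot\Phi=\Psi_C(\Phi)-\Psi-3\Phi R,\qquad\dot R=\sigma R(1-\Phi^2-R),\qquad\sigma=\frac3{\mu+m},
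\]
which is the plant of \cite{MP}. The time-invariant version of \eqref{eq:ad} drives it to the peak from every initial condition with $R\ge0$. This includes the set $\Phi=0$, where the observability condition of \cite{MP} fails. Neither $\sigma$ nor $\beta$ needs to be known.

Finally, consider the original inviscid PDE, with $m>0$. Since
\[
\inf_{s\ne r}\frac{\Psi_C(r)-\Psi_C(s)}{s-r}=\frac38r^2-\frac32,
\]
Assumption A4 amounts to $\bar r^2>4(2+m/\mu)$. For $\Psi_{C_0}=1.67$, such a flow has $\Psi_C(\bar r)<0$, so Theorem \ref{thm:ad} does not cover this case with the throttle law in \eqref{eq:sys}. If $\Phi_T$ is treated as a free input, as it is in \cite{MP}, the restriction disappears. One implements the throttle law with $\Psi+\Psi_0$ in place of $\Psi$, which is equivalent to increasing $\Psi_{C_0}$ by $\Psi_0$. For large $\Psi_0$, both A2 and A4 can be satisfied, and pressure feedback drives every $H^1$ solution of the original Moore--Greitzer equation to the peak in mean square.

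\begin{thebibliography}{99}
\small
\bibitem{AK} M. Arcak and P. Kokotovi\'c. Nonlinear observers: a circle criterion design and robustness analysis. \emph{Automatica}, 37:1923--1930, 2001.

\bibitem{BHM} A. Banaszuk, H. A. Hauksson, and I. Mezi\'c. A backstepping controller for a nonlinear partial differential equation model of compression system instabilities. \emph{SIAM J. Control Optim.}, 37:1503--1537, 1999.

\bibitem{BH} B. Birnir and H. A. Hauksson. Basic control for the viscous Moore--Greitzer partial differential equation. \emph{SIAM J. Control Optim.}, 38:1554--1580, 2000. See also \emph{Basic dynamical systems control of aeroengine flow}, arXiv:math/0009114.

\bibitem{CB} N. A. Chaturvedi and S. P. Bhat. Output-feedback semiglobal stabilization of stall dynamics for preventing hysteresis and surge in axial-flow compressors. \emph{IEEE Trans. Control Syst. Technol.}, 14:301--307, 2006.

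\bibitem{CGMZ} X. Chen, G. Gu, P. Martin, and K. Zhou. Rotating stall control via bifurcation stabilization. \emph{Automatica}, 34:437--443, 1998.

\bibitem{Co} J.-M. Coron. \emph{Control and Nonlinearity}. American Mathematical Society, 2007.

\bibitem{KZ} M. A. Krasnosel'ski\u{\i} and P. P. Zabre\u{\i}ko. \emph{Geometrical Methods of Nonlinear Analysis}. Springer, 1984.

\bibitem{KFKP} M. Krsti\'c, D. Fontaine, P. V. Kokotovi\'c, and J. D. Paduano. Useful nonlinearities and global stabilization of bifurcations in a model of jet engine surge and stall. \emph{IEEE Trans. Automat. Control}, 43:1739--1745, 1998.

\bibitem{LA} D.-C. Liaw and E. H. Abed. Active control of compressor stall inception: a bifurcation-theoretic approach. \emph{Automatica}, 32:109--115, 1996.

\bibitem{MP} M. Maggiore and K. Passino. Output feedback control of jet engine stall and surge using pressure measurements. arXiv:math/0007101, 2000.

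\bibitem{Ma} B. M{\aa}rtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. \emph{Systems Control Lett.}, 6:87--91, 1985.

\bibitem{MG} F. K. Moore and E. M. Greitzer. A theory of post-stall transients in axial compression systems: Part I, development of equations. \emph{J. Eng. Gas Turbines Power}, 108:68--76, 1986.

\bibitem{NARN} A. Novelia, Y. Aydogdu, T. Ravichandran, and N. Sri Namachchivaya. Compressed compressor. arXiv:2107.08938, 2021.

\bibitem{Pa} A. Pazy. \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}. Springer, 1983.
\end{thebibliography}

\end{document}
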